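\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\matG}{\mathbf{G}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The Limits of Block Decoding for Gradient Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
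\maketitle

\begin{abstract}
Gradient codes protect distributed training from slow compute nodes by assigning each task to several nodes. Fractional repetition codes and stochastic block codes have a particularly cheap decoder: with $k$ nodes and $s$ tasks per node, the master picks about $k/s$ messages and adds them. Charles and Papailiopoulos proposed hiding the blocks in a random graph, so that this decoder might also withstand a polynomial-time adversary. In this work, we ask how robust such a decoder can be under the best possible code. When the adversary delays a fixed fraction of the nodes above one half, we give a linear-time attack that forces error $\Omega(k/\ln s)$ on every code and every decoder that uses $k/s$ messages. Previous lower bounds were of order $k/s$. We construct binary codes that match our bound up to a factor $(\ln\ln s)^4$, and we extend both results to decoders that add more messages. For such decoders, we show that a straggler fraction of one half is a sharp threshold.
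\end{abstract}

\section{Introduction}

Large models are usually trained by splitting each gradient computation among many compute nodes. A few slow nodes, known as {\it stragglers}, can then hold up every iteration. Gradient coding \cite{tandon} avoids the wait by giving each task to several nodes. Exact recovery requires a load that grows linearly with the number of stragglers, so much of the later work concerns approximate recovery \cite{raviv,cpe,wang}.

Suppose that there are $k$ tasks and $k$ nodes, that each node has $s$ tasks, and that a constant fraction of the nodes straggle. With a fractional repetition code (FRC), the master adds only $k/s$ messages. The result is very accurate for random stragglers, but an adversary can cause error $\Theta(k)$ \cite{cpe}. With an expander code, the error is $O(k/s)$ for every set of stragglers, but the master adds all the messages it receives \cite{raviv}.

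Charles and Papailiopoulos \cite{sbc} introduced the stochastic block code (SBC), which keeps the decoder of an FRC and obscures its blocks with random noise. They related a natural attack to community detection, and left open whether attacks can be made hard while the average error stays small. They also asked for lower bounds and optimal codes at a given load. Subsequent constructions gained robustness by using other decoders \cite{kadhe,glasgow,jiang}. Decoders that simply add selected messages have continued to be studied for their speed and numerical stability \cite{binary,su,bcgc}. To our knowledge, no lower bound beyond order $k/s$ has been proved for them that holds for all codes.

We therefore ask: if the code may be designed freely, and the master may choose its messages in any way, how small can the adversarial error of this kind of decoding be?

\subsection{Our Contributions}

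When a fixed majority of the nodes straggle and $s$ is small relative to $k$, we show that the answer is $k/(\ln s)^{1+o(1)}$. The lower bound comes from an attack that runs in linear time and never looks for communities, so no hardness assumption can circumvent it. The upper bound comes from a new binary code, the {\it nested block code}, which can also be made exact with high probability under random stragglers.

More generally, if the master adds $\beta k/s$ messages with $\beta\le s^{1/40}$, the optimal error is $k/(\beta\ln s)$ up to a factor $O((\ln\ln s)^4)$. For this trade-off, the assumption of a straggling majority is necessary. At every fixed straggler fraction below one half, we give codes with signed entries whose error is smaller than any prescribed power of $1/\beta$.

\section{Preliminaries}

We follow the setup of \cite{sbc}. The master wants the sum of $k$ functions $f_1,\ldots,f_k$, which we call tasks. A code is a matrix $\matG\in\RR^{k\times k}$ with columns $\vecg_1,\ldots,\vecg_k$, and node $j$ sends $\sum_i\matG_{i,j}f_i$. The code has {\it load} $s$ if each column has at most $s$ non-zero entries.

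The set $T$ of non-stragglers has size $r=\lceil\delta k\rceil$, where $\delta\in(0,1)$ is fixed. Constants may depend on $\delta$. The master combines the messages using a vector $\vecv$ supported on $T$, and incurs error
$$\err(\vecv)=\|\matG\vecv-\ones_k\|_2^2.$$

\subsection{Block Decoding}

The decoder of \cite{sbc} takes one non-straggler from each block, adds their messages, and rescales the sum. We keep the last two steps and allow any rule for the first.

\begin{definition}
A vector $\vecv$ supported on $T$ has {\it budget} $\beta$ if it has at most $\beta k/s$ non-zero entries. It is a {\it block decoding vector} if its non-zero entries are positive and equal.
\end{definition}

Budget $1$ is the least with which the chosen nodes can hold every task. We write
$$E^*(\beta)=\frac1k\,\inf_{\matG}\ \max_{|T|=r}\ \inf_{\vecv}\ \err(\vecv),$$
where $\matG$ has load $s$ and $\vecv$ is a block decoding vector of budget $\beta$.

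\section{Previous Codes and Bounds}

We recall where the known codes fall in this framework.

\subsection{Fractional Repetition and Stochastic Block Codes}

An FRC is block diagonal, with $s\times s$ blocks of ones. Budget $1$ gives zero error whenever every block contains a non-straggler. An SBC has independent Bernoulli entries, of mean $p$ inside diagonal blocks of size $b$ and of mean $q$ elsewhere. If its load is $s\ge b$, the decoder of \cite{sbc} is a block decoder of budget $s/b$. Su, Sukhnandan and Li \cite{su} study a related decoder, which adds the messages of as many nodes with disjoint tasks as possible.

\subsection{Expander and Design Codes}

Expander codes \cite{raviv} and codes from symmetric designs \cite{kadhe} give equal weight to all non-stragglers. This is block decoding with budget $\Theta(s)$, and it has worst-case error $O(k/s)$. In the other direction, Raviv et al.\ \cite{raviv} force error $\lfloor(k-r)/s\rfloor$ on any code by delaying every holder of a few tasks. Munim and Ramamoorthy \cite{munim} extend this bound to shorter messages. Glasgow and Wootters \cite{glasgow} prove a bound of the same order for decoders with fixed coefficients.

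\section{Adversarial Stragglers}\label{sec:adv}

Our attack does not try to erase any task. It samples some tasks at random and lets through only {\it light} nodes, which hold slightly fewer sampled tasks than average. Any $k/s$ light nodes then miss many sampled tasks. The master has too few choices to make the missed set line up with the sample, so the missed set must be large. The attack is given in Algorithm \ref{alg:attack}, where $\gamma>0$ is a constant depending on $\delta$.

\begin{algorithm}{\small
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The supports $A_1,\ldots,A_k$ of the columns, each padded to size exactly $s$.}
\Output{A set $T$ of non-stragglers.}
$\mu=(4\ln(\ee s)/\gamma)^2$ and $y=2(k/s)\ln(\ee s)$\;
\Repeat{at least $r$ nodes are light and $|Q|\ge\mu k/s-y$}{
Put each task in $Q$ independently with probability $\mu/s$\;
Call node $j$ light if $|A_j\cap Q|\le\mu-\gamma\sqrt\mu$\;
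}
return any $r$ light nodes\;
\caption{The sampling attack.}\label{alg:attack}}
\end{algorithm}

\begin{theorem}\label{thm:cover}
Fix $\delta<1/2$. There are $c,C>0$ such that the following holds for $s\ge C$, $k\ge Cs$ and every code of load $s$. Algorithm \ref{alg:attack} uses $O(ks)$ operations in expectation. With probability at least $1-C\ee^{-k/s}$, every set of at most $k/s$ nodes of $T$ misses at least $ck/\ln s$ tasks. In particular, every real vector $\vecv$ of budget $1$ satisfies
$$\err(\vecv)\ge\frac{ck}{\ln s}.$$
\end{theorem}

The messages used by the master do not depend on the missed tasks, so the obstruction also applies to non-linear decoding. A Gaussian version of the attack handles larger budgets, provided that the decoding weights are non-negative.

\begin{theorem}\label{thm:gauss}
In the setting of Theorem \ref{thm:cover}, let $1\le\beta\le s$. An adversary using $O(ks)$ operations in expectation can choose $T$ so that, with probability at least $1-C\ee^{-k/s}$, every non-negative $\vecv$ of budget $\beta$ satisfies
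$$\err(\vecv)\ge\frac{ck}{\beta\ln(\ee s/\beta)}.$$
\end{theorem}

Taking $\beta=s/b$ gives a bound for SBCs that does not depend on whether their blocks can be recovered.

\begin{cor}
In the same setting, consider any realization of an SBC with load $s$ and block size $b\le s$. For all $p$ and $q$, the attack forces error at least $ckb/(s\ln(\ee b))$ under the decoder of \cite{sbc}. If $b$ and $s$ are both $\Theta(\ln k)$, this is $\Omega(k/\ln\ln k)$.
\end{cor}

\section{Nested Block Codes}\label{sec:nbc}

We now describe codes that nearly attain these bounds. Their blocks can be halved repeatedly, and each half belongs to many different larger blocks. They are built by repeated pairing along expanders, as in the pseudorandom generator of Impagliazzo, Nisan and Wigderson \cite{inw}.

\begin{definition}\label{def:hier}
A {\it hierarchy} of depth $h$ over an alphabet $\Sigma$ consists of finite sets $Y_0,\ldots,Y_h$ and two-to-one surjections $\phi_{i,\alpha}:Y_{i-1}\to Y_i$, for $1\le i\le h$ and $\alpha\in\Sigma$. The elements of $Y_0$ are {\it atoms}. A {\it block} of level $i$ is a pair $(\sigma,y)\in P_i:=\Sigma^i\times Y_i$. It has {\it word} $\sigma$, and it contains the $2^i$ atoms that $\phi_{i,\sigma_i}\circ\cdots\circ\phi_{1,\sigma_1}$ maps to $y$. For $i\ge1$, its two {\it children} are the blocks $(\sigma_{\le i-1},y')$ with $\phi_{i,\sigma_i}(y')=y$.
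\end{definition}

Each atom stands for a group of tasks. In a nested block code, a node sends the sum of $2^h$ blocks from each level of a suitable hierarchy. The precise assignment is given in the appendix.

\subsection{Decoding}

The adversary can make some blocks more common than others among the non-stragglers. The master responds in two stages. It first draws a random family of nearly disjoint blocks that reproduces these frequencies. To do so, it starts from a partition into top-level blocks, and splits a block more often when few non-stragglers hold it. The resulting imbalance is averaged over many parents as it moves down, and it ends up in blocks small enough to discard.

The master then finds non-stragglers that use almost every block of this family exactly once. This stage follows the method of Alon et al.\ \cite{afhrrs} for rounding fractional matchings: a random restriction, followed by R\"odl's nibble \cite{rodl,kahn}.

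\begin{theorem}\label{thm:upper}
Fix $\delta\in(0,1)$. Let $s$ be sufficiently large, let $k\ge\exp(\ln^8s)$, and let $1\le\beta\le s^{1/40}$ be an integer. There is a code $\matG\in\{0,1\}^{k\times k}$ of load $s$ such that every $T$ supports a block decoding vector $\vecv$ of budget $\beta$ with
$$\err(\vecv)=O\left(\frac{k(\ln\ln s)^4}{\beta\ln s}\right).$$
\end{theorem}

The condition on $k$ includes the regime $s=\Theta(\ln k)$ considered in \cite{sbc}. All proofs are in the appendix.

\subsection{Random Stragglers}

By reserving some nodes for an FRC, we also get exact recovery from random stragglers at logarithmic load.

\begin{cor}\label{cor:both}
If $s$ divides $k$, the code in Theorem \ref{thm:upper} can be chosen so that, for uniformly random $T$, block decoding with budget $1$ has zero error with probability at least $1-k(1-\delta)^{\lfloor\delta s/2\rfloor}$.
\end{cor}

\subsection{The Threshold at One Half}

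Both attacks use the fact that almost half of the nodes are light. When more than half of the nodes respond, the trade-off in Theorem \ref{thm:gauss} fails by an arbitrarily large power.

\begin{theorem}\label{thm:minority}
Fix $\delta>1/2$ and an integer $A\ge1$. There are $a,\beta_0>0$ such that the following holds for $k\ge s$ and $\beta_0\le\beta\le s^a$. There is an integer code of load $s$ for which every $T$ supports a block decoding vector $\vecv$ of budget $\beta$ with $\err(\vecv)\le k\beta^{-A}$.
\end{theorem}

Combining Theorems \ref{thm:gauss}, \ref{thm:upper} and \ref{thm:minority}, we obtain a phase transition.

\begin{cor}
Fix $\theta>0$, and let $s\to\infty$ with $k\ge\exp(\ln^8s)$. Then
$$E^*\big((\ln s)^\theta\big)=\begin{cases}(\ln s)^{-1-\theta+o(1)}&\text{if }\delta<1/2,\\(\ln s)^{-\omega(1)}&\text{if }\delta>1/2.\end{cases}$$
The first case also holds for $\theta=0$.
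\end{cor}

\section{Conclusion}

In this work, we determined the adversarial error of block decoding, up to a factor $(\ln\ln s)^4$, when a majority of the nodes straggle. It is much smaller than the error of an FRC and much larger than that of unrestricted decoding. Since our attacks run in linear time, restricting the adversary to polynomial time can improve the optimum by at most the same small factor.

Several questions remain. For $\delta\ge1/2$ and budget exactly $1$, we only know that the optimal error lies between $\Omega(k/s)$ and the bound of Theorem \ref{thm:upper}. The codes of Theorem \ref{thm:minority} have negative entries, and we do not know whether binary codes have the same threshold. Finally, our constructions are asymptotic and have large constants, so good codes for practical values of $s$ are still to be found.

\appendices

\section{Proof of the Lower Bounds}

We first prove the results of Section \ref{sec:adv}. Since $\delta<1/2$, we can fix $\gamma\in(0,1]$ and $\delta'$ with
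$$\delta<\delta'<\PP(N(0,1)\le-\gamma).$$
Suppose that each node is light with probability at least $\delta'$. The fraction of light nodes is at most $1$, so it is at least $\delta$ with probability at least $\delta'-\delta$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:cover}]
Let $p=\mu/s$, and note that $y=\gamma\sqrt\mu\,k/(2s)$. As $s\to\infty$ we have $\mu\to\infty$ and $p\to0$. By the central limit theorem, each node is light with probability at least $\delta'$ once $s$ is large. By Chebyshev's inequality,
$$\PP(|Q|<pk-y)\le\frac{pk}{y^2}=\frac{4s}{\gamma^2k}.$$
For large $C$, each iteration therefore stops with probability at least $(\delta'-\delta)/2$. This gives the running time.

After stopping, any set of at most $k/s$ light nodes holds at most $(k/s)(\mu-\gamma\sqrt\mu)=pk-2y$ sampled tasks. It thus misses at least $y$ sampled tasks.

Now fix a set of at most $k/s$ nodes that misses at most $y/(\ee^2p)$ tasks in total. By the Chernoff bound, at least $y$ of these are sampled in a given iteration with probability at most $\ee^{-y}$. There are at most $(\ee s)^{k/s}=\ee^{y/2}$ such sets, so this happens for one of them with probability at most $\ee^{-y/2}\le\ee^{-k/s}$. Conditioning on stopping multiplies this by at most $2/(\delta'-\delta)$. Outside this event, every set of at most $k/s$ nodes of $T$ misses more than
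$$\frac{y}{\ee^2p}=\frac{\gamma^2k}{8\ee^2\ln(\ee s)}$$
tasks. Removing the padding only adds missed tasks, and each missed task contributes $1$ to the error.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gauss}]
Let $t=\beta k/s$ and $y=\gamma k/(4\sqrt s)$. Draw a standard Gaussian vector $\vecz\in\RR^k$, and call node $j$ light if $\vecz^T\vecg_j\le-\gamma\|\vecg_j\|_2$. Repeat until at least $r$ nodes are light and $\vecz^T\ones_k\ge-y$. Let $T$ consist of $r$ light nodes. The second condition fails with probability at most $k/y^2=16s/(\gamma^2k)$, so each iteration again stops with probability at least $(\delta'-\delta)/2$.

For a set $M$ of at most $t$ nodes, let $\Pi_M$ be the orthogonal projection onto the span of $\ones_k$ and the columns in $M$. Its rank is at most $2t$, so $\EE\exp(\|\Pi_M\vecz\|_2^2/4)\le2^t$. There are at most $(\ee k/t)^t$ sets $M$. By Markov's inequality and a union bound,
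\begin{equation}\label{eq:proj}
\|\Pi_M\vecz\|_2^2\le12t\ln(\ee k/t)\quad\text{for all }M,
\end{equation}
except with probability $2^t(\ee k/t)^{-2t}\le\ee^{-t}$. Conditioning on stopping costs a constant factor.

Let $\vecv\ge0$ have support $M\subseteq T$ with $|M|\le t$. We may assume $\err(\vecv)\le k/4$, since $\beta\ln(\ee s/\beta)\ge1$. By Cauchy--Schwarz,
$$\frac k2\le\ones_k^T\matG\vecv\le\sqrt s\sum_jv_j\|\vecg_j\|_2.$$
All nodes of $M$ are light, so $\vecz^T\matG\vecv\le-2y$. Therefore
$$y\le\vecz^T(\ones_k-\matG\vecv)\le\|\Pi_M\vecz\|_2\sqrt{\err(\vecv)}.$$
By \eqref{eq:proj}, we get $\err(\vecv)\ge\gamma^2k/(192\beta\ln(\ee s/\beta))$.
\end{IEEEproof}

\section{Proof of the Upper Bounds}

We now prove the results of Section \ref{sec:nbc}. From here on, means, variances, inner products and norms of functions on a finite set refer to the uniform probability measure.

\subsection{Expansion and Rounding}

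In a hierarchy, the fibers of $\phi_{i,\alpha}$ form a perfect matching of $Y_{i-1}$. Let $A_i$ be the average over $\alpha$ of the adjacency matrices of these matchings. We call the hierarchy {\it $\lambda$-expanding} if $\langle f,A_if\rangle\le\lambda\|f\|^2$ for all $i$ and all $f$ of mean zero.

By \cite[Theorem 1.2]{mss}, for each $D\ge3$, every set of even size has $D$ perfect matchings whose average adjacency matrix has second largest eigenvalue at most $2/\sqrt D$. Hence $(2/\sqrt D)$-expanding hierarchies with $D$ letters exist for every depth $h$ and every size of $Y_h$.

For a function $f$ on $P_i$, let $\bar f(\sigma)$ be the average of $f(\sigma,y)$ over $y$, and let $\tilde f=f-\bar f$. Define $\mcD f$ on $P_{i-1}$ by averaging over parents:
$$(\mcD f)(\sigma,y)=\frac1{|\Sigma|}\sum_{\alpha\in\Sigma}f(\sigma\alpha,\phi_{i,\alpha}(y)).$$

\begin{lemma}\label{lem:contract}
In a $\lambda$-expanding hierarchy, $\overline{\mcD f}=\mcD\bar f$ and $\|\mcD\tilde f\|^2\le\frac{1+\lambda}2\|\tilde f\|^2$.
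\end{lemma}

\begin{IEEEproof}
The first claim holds because $\phi_{i,\alpha}$ preserves the uniform measure. Thus $g=\mcD\tilde f$ has $\bar g=0$. The adjoint $\mcD^*$ averages over the two children, so
$$\|\mcD^*g\|^2=\tfrac12\left(\|g\|^2+\langle g,A_ig\rangle\right)\le\tfrac{1+\lambda}2\|g\|^2,$$
where $A_i$ acts on the $y$-coordinate. Now apply Cauchy--Schwarz to $\|g\|^2=\langle\tilde f,\mcD^*g\rangle$.
\end{IEEEproof}

A {\it lazy walk} $x_1,\ldots,x_K$ starts at a uniform atom. Each step draws a letter $\alpha$ and a fair bit. It stays put if the bit is $0$, and otherwise moves to the other atom in its fiber under $\phi_{1,\alpha}$. Counted by these choices, there are $|Y_0|(2|\Sigma|)^{K-1}$ walks. The next lemma limits how much an adversary can bias the blocks along a walk.

\begin{lemma}\label{lem:sample}
Take a lazy walk in a $\frac12$-expanding hierarchy, and random variables $u,\zeta_1,\ldots,\zeta_K$ independent of it and of each other. Let $I\subseteq[K]$. For $l\in I$, let $S_l$ be a function of $(x_l,u,\zeta_l)$ that is uniform on a finite set $P$ given $u$. Then for any event $\mcT$, the function
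$$\tau(S)=\frac1{|I|}\sum_{l\in I}\PP(\mcT\mid S_l=S)$$
on $P$ has mean $\PP(\mcT)$ and variance at most $7/|I|$.
\end{lemma}

\begin{IEEEproof}
The mean is immediate. Let $\psi=\tau-\PP(\mcT)$. The transition matrix of the walk has eigenvalues in $[0,3/4]$ on functions of mean zero. Conditioning on $u$ and averaging over the $\zeta_l$ gives
$$\EE[\psi(S_l)\psi(S_{l'})]\le(3/4)^{|l-l'|}\|\psi\|^2.$$
Hence $\Psi=|I|^{-1}\sum_{l\in I}\psi(S_l)$ has $\EE\Psi^2\le7\|\psi\|^2/|I|$. The claim follows from $\|\psi\|^2=\EE[1_{\mcT}\Psi]\le(\EE\Psi^2)^{1/2}$.
\end{IEEEproof}

We also need the fractional form of the nibble \cite{rodl,kahn} with explicit dependence on the edge size, so we include a proof. For edge weights $w\ge0$, let $|w|$ be the total weight. The degree of a vertex, or the codegree of a pair, is the total weight of the edges containing it.

\begin{lemma}\label{lem:nibble}
Let $K$ be sufficiently large. A weighted $K$-uniform multi-hypergraph on $V$ with codegrees at most $K^{-2K}$ has a matching of size at least
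$$|w|-\sum_{v\in V}(\deg(v)-1)_+-\frac{4|V|}{K^2}.$$
\end{lemma}

\begin{IEEEproof}
By lowering weights at one vertex at a time, we can make all degrees at most $1$ while losing total weight at most $\sum_v(\deg(v)-1)_+$. We call this trimming. Assume that it has been done, so that $|w|\le|V|/K$.

Let $\theta=K^{-2}$, and perform $J=\lceil K^2\ln K\rceil$ rounds of the following form. Add temporary loops to make every degree exactly $1$. Let each edge or loop $e$ fire independently with probability $1-\ee^{-\theta w_e}$. Add to the matching each fired edge that meets no other fired edge. Delete all vertices of fired edges and loops. Multiply the weights of the surviving edges by $\ee^{\theta(K-1)}$, and trim.

Throughout, codegrees are at most $\kappa:=2K^{-K}$. By the Bonferroni inequalities, a set $A$ of current vertices survives a round with probability between $\ee^{-\theta|A|}$ and $\ee^{-\theta|A|+\theta\kappa|A|^2/2}$. A single vertex survives with probability exactly $\ee^{-\theta}$. In particular, before trimming, the expected total weight is at least $\ee^{-\theta}$ times its previous value.

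To bound the cost of trimming, write $1_A$ for the indicator that $A$ survives. The new degree of $v$ exceeds $1$ by at most the absolute value of
$$\sum_{e\ni v}w_eZ_e,\qquad Z_e=\ee^{\theta(K-1)}1_e-1_{\{v\}}.$$
If $e\cap e'=\{v\}$, the survival bounds give $\EE Z_eZ_{e'}\le\ee^{2\kappa}-1$. The remaining pairs have $\sum w_ew_{e'}\le K\kappa$ and $Z_eZ_{e'}\le2$. The sum therefore has second moment $O(K\kappa)\le K^{-20}$. It follows that the expected total weight after $i$ rounds is at least $\ee^{-\theta i}|w|-i|V|K^{-10}$.

In each round, an edge joins the matching with probability at least $(1-\ee^{-\theta w_e})\ee^{-\theta K}\ge(1-2/K)\theta w_e$. Since $\theta\sum_{i<J}\ee^{-\theta i}\ge1-1/K$, the expected size of the matching is at least
$$(1-3/K)|w|-\theta J^2|V|K^{-10}\ge|w|-4|V|/K^2.$$
\end{IEEEproof}

\subsection{The Nested Block Design}

The main step toward Theorem \ref{thm:upper} is the following statement about set systems. Families are counted with multiplicity. The {\it coverage} of a family is the sum of the indicator functions of its members.

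\begin{theorem}\label{thm:design}
Fix $\delta_0>0$ and let $h$ be sufficiently large. Put $n=2^h$, $K=(h+1)n$ and $L=n(2n-1)$. Let $m$ be a positive multiple of $2^{K^8}$. There is a family $\mcW$ of at most $m\exp(O(h^32^h))$ sets of size $L$, on $N=mL$ atoms, with the following property. Every $\mcT\subseteq\mcW$ with $|\mcT|\ge\delta_0|\mcW|$ has a subfamily of at most $m$ members whose coverage $\chi$ satisfies $\|\chi-1\|^2=O(h/n)$.
\end{theorem}

We first construct $\mcW$, and then prove the theorem through two lemmas.

{\it The hierarchy.} Let $Z=\mathbb{F}_2^{K^8}$. Choose a list $B$ of $2(K^8+1)h^2$ elements of $Z$ on which every non-trivial character has average at most $1/h$ in absolute value. Such a small-bias list \cite{naor} exists by Hoeffding's inequality and a union bound.

Take a $\frac1h$-expanding hierarchy of depth $h$ with $4h^2$ letters, sets $\Omega_i$ and maps $\psi_{i,a}$, where $|\Omega_0|=N/|Z|$. This size is an integer multiple of $2^h$. Order each fiber arbitrarily. Let $Y_i=\Omega_i\times Z$ and $\Sigma=[4h^2]\times B$, and set
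$$\phi_{i,(a,b)}(\omega,z)=\begin{cases}(\psi_{i,a}(\omega),z)&\omega\text{ first in its fiber},\\(\psi_{i,a}(\omega),z+b)&\text{otherwise}.\end{cases}$$
The new matrix $A_i$ is the tensor product of the old one with the average of the translations by elements of $B$. The new hierarchy is therefore $\frac1h$-expanding. Note that $|\Sigma|\ge K^8$ and $\ln|\Sigma|=O(h)$.

{\it The members.} Put
$$R=K^7,\qquad\Lambda=2n^2|\Sigma|^h,\qquad U=\Lambda^{3K}.$$
The {\it length} of $z\in Z$ is the least number of elements of $B$ that sum to $z$. Choose offsets $o_{u,l}\in Z$, for $u\in[U]$ and $l\in[K]$, so that every sum of two or four offsets with distinct index pairs has length greater than $Rh+6K$. Random offsets fail with probability at most
$$\frac{2(UK)^4(|B|+1)^{Rh+6K}}{|Z|}=2^{O(K^7h^2)-K^8}<1.$$

Divide $[K]$ into $n$ {\it slots} for each level $0,\ldots,h$. A member $e$ of $\mcW$ is specified by an index $u\in[U]$, a lazy walk $x_1,\ldots,x_K$, and a word for each slot, whose length is the level of that slot. The block in slot $l$ is the block with this word that contains $x_l+o_{u,l}$, where the offset is added to the $Z$-coordinate. The member is the union of its $K$ blocks, and we also write $e$ for the set of these blocks. The number of members is $m\exp(O(Kh^2))$, as required.

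For a block $S=(\sigma,y)$, let $z(S)$ be the $Z$-coordinate of $y$. It differs from the $Z$-coordinate of any atom of $S$ by an element of length at most $h$. Call $S$ and $S'$ {\it far} if $z(S)+z(S')$ has length greater than $Rh$. For the blocks $S_l,S_{l'}$ of one member, the element
$$z(S_l)+z(S_{l'})+o_{u,l}+o_{u,l'}$$
has length at most $K+2h\le3K$. The choice of offsets now gives two properties.
\begin{enumerate}
\item[(F1)] The blocks of a member are pairwise far. Hence they are disjoint, and the member has $L$ atoms.
\item[(F2)] If $e$ and $e'$ have different indices $u$ and share a block $S$, then each block of $e\setminus S$ is far from each block of $e'\setminus S$. Hence they share no other block.
\end{enumerate}

{\it The random partition.} Fix $\mcT$, and let $\delta_1=|\mcT|/|\mcW|\ge\delta_0$. Apply Lemma \ref{lem:sample} to a uniform member and the slots of level $i$, and set $d_i=\tau/\delta_1$. This function on $P_i$ has mean $1$, is at most $1/\delta_0$, and has variance $O(1/n)$. Let $a_i=2^i/(2n-1)$, so that $\sum_ia_i=1$ and
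\begin{equation}\label{eq:count}
a_i/|\Sigma|^i=mn/|P_i|.
\end{equation}
Define a probability density with respect to the uniform measure on $\Sigma^h$ by
$$\nu(\sigma)=\sum_{i=0}^ha_i\bar d_i(\sigma_{\le i}).$$

Draw $R$ independent words $\sigma^{(1)},\ldots,\sigma^{(R)}$ with density $\nu$. Let $\Gamma\subseteq Z$ be the span of the $Rh$ elements of $B$ that occur in them. Give each coset of $\Gamma$ the word $\sigma^{(\iota)}$ for its own independent uniform index $\iota\in[R]$. Far blocks always lie in different cosets.

Call a block $S$ {\it active} if its word is a prefix of the word of $z(S)+\Gamma$. All atoms of an active block lie over this coset. Consequently each atom is in exactly one active block of each level, and the active blocks form disjoint binary trees.

We declare the active blocks of level $h$ to be {\it reached}. Working downward with independent coins, we {\it keep} each reached block $S\in P_i$ with probability
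$$p_i(S)=\frac{a_id_i(S)}{\max\{F_i(S),\,a_id_i(S),\,1/n\}},$$
and otherwise declare its children, if any, reached. Here
$$F_i(S)=|\Sigma|^i\,\PP(S\text{ is reached})$$
uses the unconditional probability, which is determined by the higher levels. The kept blocks are disjoint. Let $\Delta_i=a_id_i-p_iF_i\ge0$, and let $\Delta$ be the sum over $i$ of the means of the $\Delta_i$.

\begin{lemma}\label{lem:flow}
The expected fraction of atoms in no kept block is $\Delta$, and $\Delta=O(h/n)$.
\end{lemma}

\begin{IEEEproof}
The expected fraction of atoms in kept blocks of level $i$ is the mean of $p_iF_i$. This gives the first claim.

We have $F_h=\nu$. A block has at most one active parent, so
$$F_{i-1}=\mcD\big((1-p_i)F_i\big)\ge\mcD(F_i-a_id_i).$$
Define $H_h=\nu-a_hd_h$ and $H_{i-1}=\mcD H_i-a_{i-1}d_{i-1}$. By induction, $F_i-a_id_i\ge H_i$. Checking the three cases of the maximum in $p_i$ gives
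$$\Delta_i\le(a_id_i-F_i)_++1/n\le(-H_i)_++1/n.$$

By Lemma \ref{lem:contract} and the choice of $\nu$,
$$\bar H_i=\sum_{l<i}a_l\bar d_l,\qquad\tilde H_i=-\sum_{l\ge i}a_l\mcD^{l-i}\tilde d_l.$$
For $i\ge1$, the mean of $H_i$ is thus $\mu_i=a_i-a_0\ge a_i/2$. Since $(1+1/h)^{h/2}\le2$ and $a_l2^{-(l-i)/2}=\sqrt{a_ia_l}$, its standard deviation is at most
$$O(n^{-1/2})\Big(a_i+2\sum_{l\ge i}\sqrt{a_ia_l}\Big)=O\big(\sqrt{a_i/n}\big).$$
The inequality $(-x)_+\le(x-\mu_i)^2/(4\mu_i)$ now shows that $\Delta_i$ has mean $O(1/n)$. The mean of $\Delta_0$ is at most $a_0\le1/n$.
\end{IEEEproof}

We make up the shortfall with a few additional blocks. For $S\in P_i$, let
$$\pi(S)=a_i\big(d_i(S)+1/n\big)/|\Sigma|^i.$$
For large $h$, this lies in $[1/\Lambda,1/2]$. Independently of everything else, declare $S$ {\it extra} with probability
\begin{align}
\epsilon(S)&=\frac{\pi(S)-\PP(S\text{ is kept})}{1-\PP(S\text{ is kept})}\nonumber\\
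&\le\min\left\{\pi(S),\frac{2(\Delta_i(S)+a_i/n)}{|\Sigma|^i}\right\}.\label{eq:extra}
\end{align}
Let $\mcU$ be the set of kept or extra blocks. Then $\PP(S\in\mcU)=\pi(S)$, and \eqref{eq:count} gives $\EE|\mcU|=Km(1+1/n)$.

\begin{lemma}\label{lem:match}
There is a random subfamily $M\subseteq\mcT$, using only blocks of $\mcU$ and using each at most once, with $\EE|M|\ge m-O(m/K)$.
\end{lemma}

\begin{IEEEproof}
Let $X_S=1[S\in\mcU]/\pi(S)$. For a set $A$ of blocks, let $X_A=\prod_{S\in A}X_S$ and $\rho(A)=\EE X_A$. Give each $e\in\mcT$ the weight $w_e=mX_e/|\mcT|$. The members of positive weight form a $K$-uniform hypergraph on $\mcU$.

Fix $S\in P_i$, and let $\EE_e$ denote the average over the $n|\mcW|/|P_i|$ members of $\mcW$ that have $S$ as a block. Under this average the index $u$ is uniform, and $\EE_e1_{\mcT}(e)=\delta_1d_i(S)$. By \eqref{eq:count},
\begin{equation}\label{eq:deg}
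\deg(S)=\frac{a_i}{\delta_1|\Sigma|^i}\,X_S\,\EE_e\big[1_{\mcT}(e)X_{e\setminus S}\big].
\end{equation}
By (F2), all members containing two given blocks have the same index $u$. Hence codegrees are at most $\Lambda^K/(\delta_1U)\le K^{-2K}$.

Replacing $X_{e\setminus S}$ by $1$ in \eqref{eq:deg} gives
$$\deg_0(S):=X_S\,a_id_i(S)/|\Sigma|^i\le1.$$
To compare the two quantities, we claim that
\begin{equation}\label{eq:second}
\EE\Big[X_S\big(\EE_e[1_{\mcT}(e)(X_{e\setminus S}-1)]\big)^2\Big]=O(K^{-4}).
\end{equation}
Expand the square over independent members $e,e'$. Pairs with the same index $u$ contribute at most $\Lambda^{2K}/U=\Lambda^{-K}$. By (F2), any other pair contributes at most
$$|\rho(e\cup e')-\rho(e)-\rho(e')+1|.$$
Fix the two distinct indices, the two walks, and the slots that hold $S$. The words in the other slots remain independent and uniform. Let $A$ be $e$, $e'$ or $e\cup e'$. It suffices to show that $|\rho(A)-1|$ has average $O(K^{-4})$ over these words.

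For a block $S'$, let $\xi_{S'}(\sigma)$ be the conditional mean of $X_{S'}$ when its coset receives the word $\sigma$. It depends on no other words, and it has mean $1$ under $\nu$. The blocks of $A$ are pairwise far. They therefore lie in different cosets, and their membership in $\mcU$ is decided by disjoint sets of coins. Hence
$$\rho(A)=\EE\prod_{S'\in A}\xi_{S'}\big(\sigma^{(\iota_{S'})}\big),$$
where the indices $\iota_{S'}$ are uniform in $[R]$ and independent of each other and of the list of words. If these indices are distinct, the product has mean $1$. So $\rho(A)\ge1-2K^2/R$ for every choice of the slot words.

For an upper bound, let $S'$ have level $l$. Since $\epsilon(S')\le\pi(S')$ and $p_l(S')\le n|\Sigma|^l\pi(S')$,
$$\xi_{S'}(\sigma)\le1+n|\Sigma|^l\,1[\sigma_{\le l}\text{ is the word of }S'].$$
After averaging over the word in its slot, each factor other than $\xi_S$ is therefore at most $1+n\le K$, and it still has mean $1$ under $\nu$. List the factors with $\xi_S$ first. Bound by $K$ each factor whose index $\iota$ has already appeared. The remaining factors are independent with mean $1$. Given the earlier indices, a repeat has probability at most $2K/R$. The average of $\rho(A)$ is thus at most
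$$(1+2K^2/R)^{2K}=1+O(K^{-4}).$$
Together with the pointwise lower bound, this proves \eqref{eq:second}.

Since $\EE X_S=1$, Cauchy--Schwarz, \eqref{eq:second} and \eqref{eq:count} give
$$\EE\sum_S|\deg(S)-\deg_0(S)|=O(m/K).$$
It follows that $\EE\sum_S(\deg(S)-1)_+=O(m/K)$. Also, $\EE\sum_S\deg_0(S)=Km$, so $\EE|w|\ge m-O(m/K)$. Applying Lemma \ref{lem:nibble} to each outcome completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:design}]
Take $M$ from Lemma \ref{lem:match}, with coverage $\chi$. The expected number of blocks of $\mcU$ that it does not use is $\EE|\mcU|-K\EE|M|=O(hm)$. Each has at most $n$ atoms, and $N\ge mn^2$. By Lemma \ref{lem:flow}, the expected fraction of atoms with $\chi=0$ is therefore $O(h/n)$.

Let $g(x)$ count the extra blocks containing the atom $x$. It is a sum of independent Bernoulli variables. By \eqref{eq:extra}, its expectation is at most $1/\delta_0+1$ for every $x$, and at most $2(\Delta+1/n)$ on average over $x$. Hence $\EE\|g\|^2=O(h/n)$.

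The kept blocks are disjoint, so $\chi\le1+g$. In particular, $L(|M|-m)\le\sum_xg(x)$. If $|M|>m$, discard $|M|-m$ members, which uncovers at most $\sum_xg(x)$ further atoms. The new coverage still satisfies
$$(\chi-1)^2\le1[\chi=0]+g^2.$$
Thus $\EE\|\chi-1\|^2=O(h/n)$, and some outcome meets this bound.
\end{IEEEproof}

\subsection{From the Design to a Code}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
For later use, we allow any number $k'\in[k/2,k]$ of nodes, of which at least $\delta k'$ respond.

Apply Theorem \ref{thm:design} with $\delta_0=\delta/4$, and with the largest $h$ for which its bound gives $|\mcW|\le m\sqrt s$. Then $h^32^h=\Theta(\ln s)$, so $K=o(\ln s)$ and the error bound is
$$\eta=\Theta\big((\ln\ln s)^4/\ln s\big).$$
Let $m$ be the largest multiple of $2^{K^8}$ that is at most $k/s$.

Take a second hierarchy that is $\frac12$-expanding, has $16$ letters and depth $h'=\lceil\log_{4/3}\beta\rceil$, and whose top set $Y_{h'}$ is the ground set of $\mcW$. For large $s$ we have $16^{h'}\le16\beta^{9.7}\le s^{1/4}$ and $L':=2^{h'}L\le s^{1/10}$. Give each of its $mL'$ atoms $\lfloor s/L'\rfloor$ tasks. The number of tasks left over is at most
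$$s2^{K^8}+mL'=O(ks^{-9/10})=O(k\eta/\beta),$$
where we used $k\ge\exp(\ln^8s)$.

For each word $\sigma$ of length $h'$ and each member of $\mcW$, form the binary column supported on the tasks of the blocks $(\sigma,y)$ with $y$ in that member. It has at most $s$ non-zero entries, and there are at most $ks^{-1/4}$ such columns. Give every column to the same number of nodes, as many as possible, and leave the other nodes idle.

Call a column {\it alive} if at least $\beta$ of its nodes respond. Idle nodes and columns that are not alive account for at most $(\beta+1)ks^{-1/4}=o(k)$ responses. So at least a $\delta/2$ fraction of the columns are alive. Call $\sigma$ {\it good} if at least a $\delta/4$ fraction of its columns are alive. At least a $\delta/4$ fraction of the words are good.

For each good $\sigma$, Theorem \ref{thm:design} selects at most $m$ alive columns. Write their coverage of $Y_{h'}$ as $\mu_\sigma+f(\sigma,\cdot)$, where $f(\sigma,\cdot)$ has mean zero. Then $\mu_\sigma\ge1/2$ and $\|f(\sigma,\cdot)\|^2\le\eta$. Set $f(\sigma,\cdot)=0$ for the other words. Let $f_\sigma$ be the function on atoms that equals $f(\sigma,y)$ on the block $(\sigma,y)$.

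For a uniform good word $\sigma$, the expectation of $f_\sigma$ is $\mcD^{h'}f$ divided by the fraction of good words. By Lemma \ref{lem:contract}, its squared norm is $O((3/4)^{h'}\eta)=O(\eta/\beta)$. Hence $\beta$ independent good words $\sigma_1,\ldots,\sigma_\beta$ satisfy
$$\EE\Big\|\sum_jf_{\sigma_j}\Big\|^2\le\beta\eta+\beta^2\,O(\eta/\beta)=O(\beta\eta).$$
Fix an outcome that meets this bound, and add the selected columns of these words. No column is needed more than $\beta$ times, so we can use distinct responding nodes, at most $\beta m\le\beta k/s$ in all. Dividing by $\sum_j\mu_{\sigma_j}\ge\beta/2$ gives error $O(k\eta/\beta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:both}]
Partition the tasks into $k/s$ sets of size $s$, and give each set to $\lfloor\delta s/2\rfloor$ nodes. This uses at most $\delta k/2$ nodes. For uniformly random $T$, a given set loses all of its nodes with probability at most $(1-\delta)^{\lfloor\delta s/2\rfloor}$, and a union bound gives the claim. On the other nodes, use the construction above with $\delta/2$ in place of $\delta$. Every $T$ contains at least $\delta k/2$ of them.
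\end{IEEEproof}

\subsection{Fewer than Half Stragglers}

It remains to prove Theorem \ref{thm:minority}. We first show that a small fraction of unavailable blocks can be avoided with little splitting.

\begin{lemma}\label{lem:split}
For each integer $q\ge1$ there is $\eta\in(0,\frac12]$ with the following property. Take an $\eta$-expanding hierarchy of depth $h\ge6$ with $|Y_h|=m$. Mark some blocks as {\it dead}, so that the dead fraction of $P_i$, averaged over $i$, is at most $\eta$. Then at most $(2h+1)2^{5h/q}m$ disjoint blocks, none of them dead, cover all but $2^{5h/q}m$ atoms.
\end{lemma}

\begin{IEEEproof}
Let $C_q=(8q)^{q/2}$ and $\eta=1/(2C_q)$. For $x\ge y\ge0$,
\begin{equation}\label{eq:power}
(x+y)^q\le2(x^q+y^q)+C_q(xy)^{q/2}.
\end{equation}
Indeed, if $y\le x/(2q)$ then the left side is at most $2x^q$. Otherwise $(x+y)^2\le4x^2\le8qxy$.

Draw a uniform word $\sigma\in\Sigma^h$. The blocks whose words are prefixes of $\sigma$ form $m$ binary trees. Let $\epsilon_l$ be the fraction of their level-$l$ blocks that are dead. For $i\le l$ and $y\in Y_l$, let $N_{i,l}(y)$ count the downward paths from $(\sigma_{\le l},y)$ to level $i$ that consist entirely of dead blocks. Let $Q_{i,l}$ be the mean of $N_{i,l}^q$, so that $Q_{i,i}\le1$.

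The function $f=N_{i,l}^{q/2}$ is supported on an $\epsilon_l$ fraction of $Y_l$, so its squared mean is at most $\epsilon_l\|f\|^2$. Hence $\langle f,A_{l+1}f\rangle\le(\epsilon_l+\eta)Q_{i,l}$. The count at a block is at most the sum of the counts at its children. By \eqref{eq:power},
\begin{align*}
\EE[Q_{i,l+1}\mid\sigma_{\le l}]&\le\big(4+C_q(\epsilon_l+\eta)\big)Q_{i,l}\\
&\le5\ee^{C_q\epsilon_l}Q_{i,l}.
\end{align*}
Iterating, we get $\EE[Q_{i,h}\exp(-C_q\sum_l\epsilon_l)]\le5^h$. We also have $\EE\sum_l\epsilon_l\le(h+1)\eta$. By two applications of Markov's inequality, some $\sigma$ satisfies $C_q\sum_l\epsilon_l\le h+1$ and
$$\sum_iQ_{i,h}\le3(h+1)5^h\ee^{h+1}\le2^{5h}.$$

For this $\sigma$ and each $i$, there are at most $mQ_{i,h}^{1/q}\le2^{5h/q}m$ dead paths from level $h$ to level $i$. Take the blocks that are not dead but all of whose proper ancestors are dead. They are disjoint. Each is a root or a child of the last block of a dead path from a root, which bounds their number. The atoms they miss are the ends of the dead paths from level $h$ to level $0$.
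\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:minority}]
Let $q=6A+11$, and take $\eta$ from Lemma \ref{lem:split}. Fix the constants
$$\gamma=\frac{2\delta-1}4,\quad K=\left\lceil\frac{14}{\gamma^2\eta}\right\rceil,\quad D=\left\lceil\frac4{\eta^2}\right\rceil.$$
Take an $\eta$-expanding hierarchy with $D$ letters, depth $h=\lfloor(q/6)\log_2\beta\rfloor$ and $|Y_h|=m=\lceil2Kk/s\rceil$.

An {\it item} is a triple $(x,i,\sigma)$ consisting of an atom, a level and a word in $\Sigma^h$. It names the block with word $\sigma_{\le i}$ that contains $x$. A column is specified by $K$ items whose atoms form a lazy walk, together with $K$ signs. It is the signed sum of the indicators of the named blocks. There are at most $2^{C'h}k/s$ columns for some constant $C'$. With $a=3/(C'q)$, this is at most $k/\sqrt s$.

There are fewer atoms than columns, so we can distribute the $k$ tasks among the $2^hm$ atoms with at most $2k/(2^hm)$ in each. The load is then at most $2Kk/m\le s$. Replicate the columns equally among the nodes as before, and call a column alive if at least $K$ of its nodes respond. For large $\beta_0$, the fraction of alive columns is at least $\delta-(K+1)/\sqrt s\ge\frac12+\gamma$.

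Apply Lemma \ref{lem:sample} to the $K$ signed items of a uniform column, and to the event that this column is alive. By Chebyshev's inequality, at most a $7/(K\gamma^2)$ fraction of the signed items have $\tau\le\frac12$. Call a block dead unless it is named by an item that has $\tau>\frac12$ when given the sign $+$. A uniform item names a uniform block of a uniform level. The average dead fraction is therefore at most $14/(K\gamma^2)\le\eta$.

Suppose that $S$ is not dead. By averaging, there is a slot $l$, and a choice of the walk and all $K$ items with slot $l$ naming $S$, for which more than half of the sign vectors with $+$ in slot $l$ give alive columns. Two of these sign vectors must be opposite in every other slot. The corresponding columns sum to twice the indicator of $S$.

Add such a pair of columns for every block supplied by Lemma \ref{lem:split}, and divide by $2$. A column is needed at most $K$ times, so we can use distinct responding nodes. For large $\beta_0$, the number of messages is at most
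$$2(2h+1)2^{5h/q}m\le2^{6h/q}k/s\le\beta k/s.$$
The error equals the number of uncovered tasks, which is at most
$$2k\cdot2^{-h(1-5/q)}\le4k\beta^{-(q-5)/6}\le k\beta^{-A}.$$
\end{IEEEproof}

\end{document}
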